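\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Sharp Low-Degree Thresholds\\ for Planted-vs-Planted Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skeja, Guti\'errez Espinoza, Skerman and Wein located the sharp low-degree threshold for testing between $\ell$ and $\ell'$ planted communities, in both a Gaussian matrix model and a random graph model. We give a short, self-contained proof of their strong and weak testing theorems that handles the two models together. Above the threshold, we sum over all unicyclic graphs of a slowly growing size, and bound each covariance by a product with one factor per shared vertex. No enumeration of overlap patterns is needed. Below the threshold, we check their certificate by a single conditioning and bound its norm by a sum over connected graphs. The argument also strengthens the upper bounds: any degree tending to infinity suffices, and the polylogarithmic factors in the hypotheses disappear.
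\end{abstract}

\section{Introduction}
Many high-dimensional inference problems appear to become computationally tractable at a precise value of the signal strength. One example is the recovery of a submatrix with about $\rho n$ rows and mean $\lambda$, hidden in an $n\times n$ Gaussian matrix. Message passing succeeds once $\lambda$ exceeds $(\rho\sqrt{en})^{-1}$ \cite{DM15,HWX18}, and low-degree polynomials fail below this value \cite{SW25}. Such polynomials are a standard model of efficient computation for planted problems; see the survey \cite{Wei25}.

Instead of locating the planted communities, one may try only to count them. This is a \emph{planted-vs-planted} testing problem, since neither hypothesis is pure noise. It was introduced by Rush, Skerman, Wein and Yang \cite{RSWY23}. Skeja, Guti\'errez Espinoza, Skerman and Wein \cite{SGSW26} proved that its low-degree threshold is again $(\rho\sqrt{en})^{-1}$, including the constant. Their proof is long, chiefly because of a second moment calculation that classifies the ways in which two specially designed graphs of logarithmic size can overlap. We show that the sharp constant can be reached without this classification. The only graph enumeration we use is Cayley's formula.

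\subsection{Main contributions}
We reprove all four theorems of \cite{SGSW26}, which concern strong and weak testing in the planted submatrix model (PSM) and the planted dense subgraph model (PDS).

In the PSM with $m$ communities, each of $n$ vertices is planted independently with probability $\rho$, and each planted vertex joins a uniformly random community. The observed entries $Y_{ij}$, $i\le j$, are Gaussian with variance $1$. Their mean is $m\lambda$ inside a community and $0$ elsewhere. Let $\QQ$ be the law with $m=\ell$ and $\PP$ the law with $m=\ell'$. Hardness is measured by the degree-$D$ advantage
\[
\Adv_{\le D}(\PP,\QQ):=\sup_{\deg f\le D}\frac{\E_\PP[f(Y)]}{\sqrt{\E_\QQ[f(Y)^2]}},
\]
and success by strong or weak separation (Definition~\ref{def:sep}).

\subsubsection{Results}
The distinct positive integers $\ell,\ell'$ are fixed, and $L:=\max\{\ell,\ell'\}$. The parameters $\rho\in(0,1)$ and $\lambda>0$ and the integer $D$ may vary as $n\to\infty$. The PSM statements follow, and their PDS counterparts are Theorems~\ref{thm:strongPDS} and~\ref{thm:weakPDS}.

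\begin{theorem}[Strong testing: PSM]\label{thm:strongPSM}
Let $\QQ$ and $\PP$ be the planted submatrix models with $\ell$ and $\ell'$ communities. Fix $\varepsilon>0$ and put $C_0:=L^2/\varepsilon$.
\begin{enumerate}
\item[(i)] \emph{(Lower bound).} We have $\Adv_{\le D}(\PP,\QQ)=O(1)$ whenever
\[
\lambda\le(1-\varepsilon)(\rho\sqrt{en})^{-1},\qquad D\le\lambda^{-2}/C_0,\qquad \rho=o(1).
\]
\item[(ii)] \emph{(Upper bound).} Some polynomial of degree at most $D$ strongly separates $\PP$ and $\QQ$ whenever
\[
\lambda\ge(1+\varepsilon)(\rho\sqrt{en})^{-1},\qquad D=\omega(1),\qquad n\rho=\omega(1),\qquad \rho=o(1).
\]
\end{enumerate}
\end{theorem}

This contains the main theorem of \cite[Theorem~1.1]{SGSW26}. There, part (ii) is stated for degree $C_0\log n$ under the stronger assumptions $n\rho=\omega(\log^7n)$ and $\rho=o(\log^{-7}n)$. The next statement contains \cite[Theorem~1.2]{SGSW26}.

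\begin{theorem}[Weak testing: PSM]\label{thm:weakPSM}
Let $\QQ$ and $\PP$ be as in Theorem~\ref{thm:strongPSM}.
\begin{enumerate}
\item[(i)] \emph{(Lower bound).} We have $\Adv_{\le D}(\PP,\QQ)=1+o(1)$ whenever
\[
\lambda=o\big((\rho\sqrt n)^{-1}\big),\qquad D\le\lambda^{-2},\qquad \rho=o(1).
\]
\item[(ii)] \emph{(Upper bound).} The trace $\sum_iY_{ii}$ weakly separates $\PP$ and $\QQ$ whenever
\[
\lambda=\Omega\big((\rho\sqrt n)^{-1}\big),\qquad n\rho=\Omega(1).
\]
\end{enumerate}
\end{theorem}

\subsubsection{Framework and proof ideas}
Two inequalities, valid for finite $n$, carry the proof. Proposition~\ref{prop:adv} bounds the advantage and Proposition~\ref{prop:var} bounds a variance.

For the lower bound, we use a random variable $U$ with $\E_\QQ[Uf]=\E_\PP[f]$ for all $f$ of degree at most $D$. Each term of $U$ lives on the event that the vertices of some graph are unplanted. On that event all entries touching the graph are pure noise, so the required identity follows from Hermite orthogonality. The inequality $\prod(1+w)\le\exp(\sum w)$ then reduces the norm of $U$ to connected graphs \emph{before} anything is counted, and what remains is a geometric series. This replaces the orthonormal family in the labels, the linear system, the pruning lemma and the enumeration of disconnected multigraphs in \cite{SGSW26}.

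The larger change is in the upper bound. We sum the monomials of all unicyclic graphs on $k$ vertices. The normalized joint moment of two such monomials is bounded by a product over their shared vertices. If the graphs meet but differ, connectivity forces one factor in this product to be $o(1)$. One small factor is enough, because we let $k$ grow so slowly that a loss of $k^{O(k)}$ does not matter. What is left is the diagonal, whose relative size decays exponentially in $k$ as soon as $en\rho^2\lambda^2$ stays above $1$ by a constant. Pairs of graphs are therefore sorted by one parameter, the number of shared vertices, where \cite{SGSW26} uses five. We need no balanced graphs, no count of forest completions, and no reduction to the critical signal strength by adding noise.

\subsection{Related Work}
\paragraph*{Planted-vs-planted testing}
Low-degree bounds between two planted laws, without sharp constants, appear in \cite{RSWY23,KVWX23,CGGV25}. That trees do not distinguish our two laws, and that moments factor over components, was already used in \cite{RSWY23}. The only earlier proof of the sharp threshold known to us is that of \cite{SGSW26}, and we take three ideas from it. First, our $U$ is their certificate, summed over its label indices. The identity behind this summation occurs in the proof of their Lemma~4.6. Second, they introduced unicyclic statistics for this problem. Third, the proofs of their Lemmas~3.8 and~3.9 orient a graph so as to charge each edge to its own vertex, as we do in Lemma~\ref{lem:pair}. None of their results is assumed here.

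\paragraph*{Certificates in low-degree recovery}
Low-degree lower bounds for recovery began with Schramm and Wein \cite{SW22}. Sohn and Wein \cite{SW25} developed the dual certificate method that reaches the sharp constant, together with the spanning tree count behind it; see \cite{FS26} for hypergraphs. Fu, Jones, Sohn and Wein \cite{FJSW26}, working in the spiked Wigner model, treat a certificate as a random variable and do not expand it in the latent variables. We adopt that viewpoint. Passing from all graphs to connected ones by exponentiation is a standard combinatorial device.

\paragraph*{Subgraph counts of slowly growing size}
Tests of this kind include cycle counts in the stochastic block model \cite{MNS15}, tree counts for correlated graphs \cite{MWXY24}, and the planted clique statistics of Kunisky and Mao \cite{KM26}. Our upper bound belongs to this tradition. The sharp upper bounds for planted submatrices and subgraphs in \cite{SW25,FS26,SGSW26} instead use logarithmic degree and polylogarithmic assumptions.

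\subsection{Organization}
Section~\ref{sec:framework} proves the two inequalities from four elementary properties of the observations. Sections~\ref{sec:psm} and~\ref{sec:pds} check these properties for PSM and PDS and deduce the theorems.

\section{Low-Degree Framework for Both Models}\label{sec:framework}

\subsection{Low-Degree Testing Criteria}
\begin{definition}\label{def:sep}
For a polynomial $f$ whose means under $\PP$ and $\QQ$ differ, let
\[
R(f):=\frac{\max\{\Var_\PP f,\Var_\QQ f\}}{(\E_\PP f-\E_\QQ f)^2}.
\]
We say that $f$ separates $\PP$ and $\QQ$ \emph{strongly} if $R(f)=o(1)$, and \emph{weakly} if $R(f)=O(1)$.
\end{definition}
Strong separation in degree $D$ is impossible when $\Adv_{\le D}=O(1)$, and weak separation is impossible when $\Adv_{\le D}=1+o(1)$; see \cite{RSWY23}. This explains the form of the theorems but is not used in their proofs.

\subsection{Notation}
A multigraph $\alpha$ on $[n]$ is a vector of edge multiplicities $(\alpha_{ij})_{i\le j}$. Put $|\alpha|=\sum\alpha_{ij}$, $\alpha!=\prod\alpha_{ij}!$ and $Y^\alpha=\prod Y_{ij}^{\alpha_{ij}}$. Let $V(\alpha)$ be the set of vertices that meet an edge, and $\cC(\alpha)$ the set of connected components on these vertices. A simple graph is identified with its edge set. The monic Hermite polynomials are defined by
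\begin{equation}\label{eq:hermite}
\sum_{a\ge0}h_a(y)\frac{s^a}{a!}=e^{sy-s^2/2},
\end{equation}
so $h_0=1$ and $h_1(y)=y$. We write $H_\alpha:=\prod h_{\alpha_{ij}}(Y_{ij})$. Finally, set
\[
\tau:=n\rho^2\lambda^2,
\]
so that the threshold is $e\tau=1$.

\subsection{Common Structure of the Models}\label{sec:common}
Let $m=\ell$ under $\QQ$ and $m=\ell'$ under $\PP$. The labels $\Theta_1,\dots,\Theta_n$ are independent. Each equals $0$ with probability $1-\rho$ and is otherwise uniform on $[m]$. Define
\begin{equation}\label{eq:signal}
\theta_i:=\one\{\Theta_i\ne0\},\qquad X_{ij}:=m\lambda\,\one\{\Theta_i=\Theta_j\ne0\}.
\end{equation}
The \emph{admissible} graphs are either all multigraphs, loops included (PSM), or all simple graphs (PDS). Let $\cI$ be the set of admissible graphs with at most $D$ edges, including the empty graph. For the rest of this section we assume the following under both laws, for some number $\eta\ge0$.
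\begin{enumerate}
\item[(P1)] The entries $Y_{ij}$ are independent given $\Theta$.
\item[(P2)] As functions on the observation space, the $H_\alpha$ with $\alpha\in\cI$ span the polynomials of degree at most $D$.
\item[(P3)] For admissible multiplicities $a$ and $b$, we have $\E[h_a(Y_{ij})\mid\Theta]=X_{ij}^a$, and
\[
\E[h_a(Y_{ij})h_b(Y_{ij})\mid\Theta]=a!\,\one\{a=b\}\qquad\text{when }X_{ij}=0.
\]
\item[(P4)] $\E[Y_{ij}^2\mid\Theta]\le1+\eta\,\theta_i\theta_j$.
\end{enumerate}

Let $c_\alpha:=\E_\PP H_\alpha$ and $d_\alpha:=\E_\QQ H_\alpha$. By (P1) and (P3), $\E H_\alpha=\E X^\alpha$, so $c_\alpha$ and $d_\alpha$ are multiplicative over components. If $\alpha$ is connected with $v\ge1$ vertices, then $X^\alpha$ vanishes unless these vertices have the same nonzero label. Hence
\begin{equation}\label{eq:moment}
\E H_\alpha=(m\lambda)^{|\alpha|}\,m\,(\rho/m)^v=m^{|\alpha|-v+1}\lambda^{|\alpha|}\rho^v.
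\end{equation}

\subsection{Certificate for the Degree-$D$ Advantage}
\begin{proposition}\label{prop:adv}
With $q:=\dfrac{e\tau}{1-\rho}\exp(L^2\lambda^2D)$, we have
\[
1\le\Adv_{\le D}^2(\PP,\QQ)\le\exp\Big(L^2\sum_{v=1}^Dq^v\Big).
\]
\end{proposition}

\begin{proof}
The polynomial $f=1$ gives the first inequality. For $\beta\in\cI$, let $N_\beta$ be the event that $\Theta_i=0$ for all $i\in V(\beta)$. It has probability $(1-\rho)^{|V(\beta)|}$. Under $\QQ$, define
\[
\psi_\beta:=\frac{H_\beta\,\one_{N_\beta}}{\beta!\,\Pr(N_\beta)},\qquad
u_\beta:=\prod_{\gamma\in\cC(\beta)}(c_\gamma-d_\gamma),\qquad
U:=\sum_{\beta\in\cI}u_\beta\psi_\beta.
\]

\medskip\noindent\textbf{Step 1: $U$ is a certificate.}
Let $\alpha,\beta\in\cI$. On $N_\beta$ we have $X_{ij}=0$ for every pair $ij$ that meets $V(\beta)$. By (P1) and (P3), $\E_\QQ[H_\alpha H_\beta\mid\Theta]$ therefore vanishes on $N_\beta$ unless $\alpha_{ij}=\beta_{ij}$ for all these pairs, that is, unless $\cC(\beta)\subseteq\cC(\alpha)$. In that case it equals $\beta!\,X^{\alpha-\beta}$, which involves only labels outside $V(\beta)$. Thus $\E_\QQ[H_\alpha\psi_\beta]$ equals $d_{\alpha-\beta}$ if $\cC(\beta)\subseteq\cC(\alpha)$, and $0$ otherwise. Summing over the subsets of $\cC(\alpha)$ gives
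\[
\E_\QQ[H_\alpha U]=\prod_{\gamma\in\cC(\alpha)}\big((c_\gamma-d_\gamma)+d_\gamma\big)=c_\alpha.
\]
By (P2), $\E_\PP[f]=\E_\QQ[fU]$ whenever $\deg f\le D$. Cauchy--Schwarz yields $\Adv_{\le D}^2\le\E_\QQ[U^2]$.

\medskip\noindent\textbf{Step 2: Reduction to connected graphs.}
On $N_\beta\cap N_{\beta'}$, the signal $X$ vanishes on all edges of $\beta$ and $\beta'$. By (P1) and (P3), the $\psi_\beta$ are therefore orthogonal, with $\E_\QQ[\psi_\beta^2]=1/(\beta!\Pr(N_\beta))$. So
\[
\E_\QQ[U^2]=\sum_{\beta\in\cI}w_\beta,\qquad w_\beta:=\frac{u_\beta^2}{\beta!\,(1-\rho)^{|V(\beta)|}}.
\]
A graph is determined by its set of components, and $w$ is multiplicative over them. With $\gamma$ ranging over the nonempty connected graphs in $\cI$, it follows that
\begin{equation}\label{eq:exp}
\E_\QQ[U^2]\le\prod_\gamma(1+w_\gamma)\le\exp\Big(\sum_\gamma w_\gamma\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: Summing over connected graphs.}
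By \eqref{eq:moment}, trees have weight $0$. Any other $\gamma$ has $v\le|\gamma|\le D$ vertices, and is the sum of a spanning tree and a nonempty multigraph $\sigma$ on those vertices. Since $|\sigma|=|\gamma|-v+1$ and $\gamma!\ge\sigma!$, \eqref{eq:moment} gives
\[
w_\gamma\le\Big(\frac{\rho^2}{1-\rho}\Big)^v\lambda^{2v-2}\,\frac{x^{|\sigma|}}{\sigma!},\qquad x:=L^2\lambda^2.
\]
A set of $v$ vertices carries $v^{v-2}$ trees, by Cayley's formula. It carries at most $v^2$ pairs, loops included, so
\[
\sum_{\sigma\ne0}\frac{x^{|\sigma|}}{\sigma!}\le e^{xv^2}-1\le xv^2e^{xv^2}\le xv^2e^{xDv}.
\]
Using $v^v/v!\le e^v$, we conclude that
\[
\sum_{\gamma:\,|V(\gamma)|=v}w_\gamma
\le\frac{n^v}{v!}\,v^{v-2}\Big(\frac{\rho^2}{1-\rho}\Big)^v\lambda^{2v-2}\,xv^2e^{xDv}
=L^2\,\frac{v^v}{v!}\Big(\frac{\tau e^{xD}}{1-\rho}\Big)^v\le L^2q^v.
\]
Substituting into \eqref{eq:exp} completes the proof.
\end{proof}

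\subsection{The Unicyclic Polynomial}
For $3\le k\le n$, let $\cU_k$ be the set of connected simple graphs with $k$ vertices in $[n]$ and $k$ edges. Each has exactly one cycle. Our statistic is
\[
f_k(Y):=\sum_{\alpha\in\cU_k}Y^\alpha.
\]
Every tree on $k$ vertices extends to a member of $\cU_k$ by adding an edge, and each member has at most $k$ spanning trees. Cayley's formula and \eqref{eq:moment} thus give
\begin{equation}\label{eq:count}
|\cU_k|\ge\binom nk k^{k-3},\qquad \E f_k=m\,|\cU_k|\,(\lambda\rho)^k.
\end{equation}
The variance is controlled by two quantities, the first of which will be small:
\[
\xi:=\frac1{n\rho}+\frac{\rho(1+\eta)}{\tau},\qquad \zeta:=\frac1\tau+\xi.
\]

\begin{lemma}[One factor per shared vertex]\label{lem:pair}
Let $\alpha,\beta\in\cU_k$ share exactly $t\ge1$ vertices. Under either law,
\[
\frac{\E[Y^\alpha Y^\beta]}{n^t(\lambda\rho)^{2k}}\le
\begin{cases}
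\zeta^k&\text{if }\alpha=\beta,\\
L^{2k}\,\xi\,\zeta^{t-1}&\text{if }\alpha\ne\beta.
\end{cases}
\]
\end{lemma}

\begin{proof}
Orient the cycle of $\alpha$ cyclically and all other edges of $\alpha$ toward the cycle. Each $i\in V(\alpha)$ then has exactly one outgoing edge $\pi(i)$, and $\pi$ is a bijection from vertices to edges. Put
\[
T:=V(\alpha)\cap V(\beta),\qquad S:=\{i\in V(\alpha):\pi(i)\in\beta\}\subseteq T,\qquad W:=V(\alpha\triangle\beta),
\]
so that $|\alpha\triangle\beta|=2k-2|S|$. There are $2k-t-|S|$ vertices of $\alpha\cup\beta$ outside $S$. All of them lie in $W$: such a vertex $i$ either belongs only to $\beta$, or has $\pi(i)\in\alpha\setminus\beta$.

Condition on $\Theta$ and use (P1). By (P3), an edge $ij\in\alpha\triangle\beta$ contributes the factor $X_{ij}\in[0,L\lambda\theta_i\theta_j]$. By (P4), the common edge $\pi(i)$, for $i\in S$, contributes a factor in $[0,1+\eta\theta_i]$. As the $\theta_i$ are independent $\mathrm{Ber}(\rho)$ variables,
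\begin{align*}
\E[Y^\alpha Y^\beta]&\le(L\lambda)^{2k-2|S|}\;\E\Big[\prod_{i\in W}\theta_i\prod_{i\in S}(1+\eta\theta_i)\Big]\\
&=(L\lambda)^{2k-2|S|}\,\rho^{2k-t-|S|}\,\big(\rho(1+\eta)\big)^{|S\cap W|}(1+\eta\rho)^{|S\setminus W|}.
\end{align*}
Dividing by $n^t(\lambda\rho)^{2k}$ and recalling that $T\setminus S\subseteq W$, we get
\begin{align*}
\frac{\E[Y^\alpha Y^\beta]}{n^t(\lambda\rho)^{2k}}
&\le L^{|\alpha\triangle\beta|}\Big(\frac1{n\rho}\Big)^{|T\setminus S|}\Big(\frac{\rho(1+\eta)}\tau\Big)^{|S\cap W|}\Big(\frac{1+\eta\rho}\tau\Big)^{|S\setminus W|}\\
&\le L^{|\alpha\triangle\beta|}\,\xi^{|T\cap W|}\,\zeta^{|T\setminus W|}.
\end{align*}
For $\alpha=\beta$ this equals $\zeta^k$. For $\alpha\ne\beta$ it suffices, since $\xi\le\zeta$, to show that $T\cap W\ne\varnothing$. Otherwise every edge of $\alpha\cup\beta$ that meets $T$ is a common edge, and so has both ends in $T$. Since $\alpha\cup\beta$ is connected, $T$ then contains all its vertices. All edges are therefore common, and $\alpha=\beta$.
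\end{proof}

\begin{proposition}\label{prop:var}
For $3\le k\le n$,
\begin{equation}\label{eq:var}
R(f_k)\le\frac{(n\zeta)^k}{\binom nk k^{k-3}}+L^{2k}\,\xi\sum_{t=1}^kk^{2t}\zeta^{t-1}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:count}, the squared difference of the means is at least $|\cU_k|^2(\lambda\rho)^{2k}$. Under either law, expand $\Var f_k$ as a sum of covariances and divide by this quantity. Vertex-disjoint pairs contribute $0$, since for them $\E[Y^\alpha Y^\beta]=\E[X^\alpha X^\beta]=\E[Y^\alpha]\,\E[Y^\beta]$. Every other covariance is at most $\E[Y^\alpha Y^\beta]$, since the means are positive.

By Lemma~\ref{lem:pair}, the pairs with $\alpha=\beta$ contribute at most $(n\zeta)^k/|\cU_k|$, which gives the first term. For uniformly random $\beta\in\cU_k$, the set $V(\beta)$ is a uniform $k$-subset of $[n]$. The fraction of pairs that share $t$ vertices is thus at most $\binom kt(k/n)^t\le k^{2t}/n^t$, and Lemma~\ref{lem:pair} gives the second term.
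\end{proof}

\begin{corollary}\label{cor:strong}
Suppose that $e\tau\ge(1+\varepsilon)^2$ for a fixed $\varepsilon>0$, that $\xi\to0$, and that $D\to\infty$. Then $f_k$ strongly separates $\PP$ and $\QQ$ for $k:=\min\{D,\lfloor\sqrt{\log(1/\xi)}\rfloor\}$.
\end{corollary}

\begin{proof}
We have $k\to\infty$. Also $k\le\sqrt{\log n}$ because $\xi\ge1/n$, so $\binom nk=(1+o(1))n^k/k!$. By Stirling's formula, the first term of \eqref{eq:var} is $O(k^4(\zeta/e)^k)$. This tends to $0$ because $\zeta/e\le(1+\varepsilon)^{-2}+o(1)$. Since $\xi\le e^{-k^2}$ and $\zeta$ is bounded, the second term is at most $\exp(-k^2+O(k\log k))=o(1)$.
\end{proof}

\section{Planted Submatrix Model}\label{sec:psm}
\begin{definition}[Planted submatrix with $m$ communities]
Draw $\Theta$ and form $X$ as in Section~\ref{sec:common}. The observation is the symmetric matrix with entries $Y_{ij}=X_{ij}+Z_{ij}$ for $i\le j$, where the $Z_{ij}$ are i.i.d.\ $N(0,1)$ and independent of $\Theta$.
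\end{definition}

Here all multigraphs are admissible. Property (P1) holds by definition, and (P2) holds because $h_a$ has degree $a$. Property (P3) follows from \eqref{eq:hermite} by comparing coefficients in the identities
\[
\E\,e^{s(x+Z)-s^2/2}=e^{sx},\qquad \E\big[e^{sZ-s^2/2}e^{tZ-t^2/2}\big]=e^{st},\qquad Z\sim N(0,1).
\]
Since $\E[Y_{ij}^2\mid\Theta]=1+X_{ij}^2$, property (P4) holds with $\eta=L^2\lambda^2$. Consequently
\begin{equation}\label{eq:xiPSM}
\xi=\frac{1+L^2}{n\rho}+\frac\rho\tau.
\end{equation}

\subsection{Strong Testing}
\subsubsection{Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:strongPSM}\,\textnormal{(i)}]
The hypotheses give $\varepsilon<1$, $e\tau\le(1-\varepsilon)^2$ and $L^2\lambda^2D\le\varepsilon$. Since $(1-\varepsilon)e^\varepsilon\le1$, we get $q\le(1-\varepsilon)/(1-\rho)\le1-\varepsilon/2$ for large $n$. Proposition~\ref{prop:adv} then yields $\Adv_{\le D}^2(\PP,\QQ)\le\exp(2L^2/\varepsilon)$.
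\end{proof}

\subsubsection{Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:strongPSM}\,\textnormal{(ii)}]
The hypotheses give $e\tau\ge(1+\varepsilon)^2$, and $\xi\to0$ by \eqref{eq:xiPSM}. Apply Corollary~\ref{cor:strong}.
\end{proof}

\begin{remark}
The condition $D=\omega(1)$ cannot be dropped. If $\tau$, $\lambda$ and $D$ are bounded and $\rho=o(1)$, then Proposition~\ref{prop:adv} gives $\Adv_{\le D}=O(1)$, even above the threshold.
\end{remark}

\subsection{Weak Testing}
\begin{proof}[Proof of Theorem~\ref{thm:weakPSM}]
(i) Here $\tau\to0$, $\rho\to0$ and $\lambda^2D\le1$, so $q\to0$. Apply Proposition~\ref{prop:adv}.

(ii) The diagonal entries are independent, with mean $m\lambda\rho$ and variance at most $1+L^2\lambda^2\rho$. Therefore
\[
R\Big(\sum_iY_{ii}\Big)\le\frac{n(1+L^2\lambda^2\rho)}{(n\lambda\rho)^2}=\frac1\tau+\frac{L^2}{n\rho}=O(1).\qedhere
\]
\end{proof}

\section{Planted Dense Subgraph Model}\label{sec:pds}
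\begin{definition}[Planted dense subgraph with $m$ communities]
Let $0<p_0<p_1<1$ and $\delta:=p_1-p_0$, and assume $p_0+L\delta\le1$. Draw $\Theta$ as in Section~\ref{sec:common}. Given $\Theta$, the observed graph has independent edge indicators
\[
A_{ij}\sim\mathrm{Ber}\big(p_0+m\delta\,\one\{\Theta_i=\Theta_j\ne0\}\big),\qquad i<j.
\]
\end{definition}
We omit the trivial case $p_0=p_1$, in which $\PP=\QQ$. Normalize the signal and the data by
\begin{equation}\label{eq:normalize}
\lambda:=\frac{\delta}{\sqrt{p_0(1-p_0)}},\qquad Y_{ij}:=\frac{A_{ij}-p_0}{\sqrt{p_0(1-p_0)}}.
\end{equation}
This affine change of variables preserves degrees. With $X$ as in \eqref{eq:signal}, and using $A_{ij}^2=A_{ij}$, we have
\begin{equation}\label{eq:bernoulli}
\E[Y_{ij}\mid\Theta]=X_{ij},\qquad Y_{ij}^2=1+\frac{1-2p_0}{\sqrt{p_0(1-p_0)}}\,Y_{ij}.
\end{equation}
The admissible graphs are now the simple ones, so $H_\alpha=Y^\alpha$. Property (P1) holds by definition. The second identity in \eqref{eq:bernoulli} makes any polynomial multilinear without raising its degree, which is (P2). The two identities give (P3) for $a,b\in\{0,1\}$. They also give (P4) with $\eta=L\lambda(1-2p_0)_+/\sqrt{p_0(1-p_0)}$, where $y_+:=\max\{y,0\}$. Consequently
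\begin{equation}\label{eq:xiPDS}
\xi=\frac1{n\rho}+\frac\rho\tau+\frac{L(1-2p_0)_+}{n\rho\delta}.
\end{equation}

\subsection{Strong Testing}
The following contains \cite[Theorem~4.2]{SGSW26}, whose upper bound has degree $C_0\log n$ and assumes $n\rho=\omega(\log^7n)$, $\rho=o(\log^{-7}n)$ and $np_0=\omega(\log^{14}n)$.

\begin{theorem}[Strong testing: PDS]\label{thm:strongPDS}
Let $\QQ$ and $\PP$ be the planted dense subgraph models with $\ell$ and $\ell'$ communities, and define $\lambda$ by \eqref{eq:normalize}. Fix $\varepsilon>0$ and put $C_0:=L^2/\varepsilon$.
\begin{enumerate}
\item[(i)] \emph{(Lower bound).} We have $\Adv_{\le D}(\PP,\QQ)=O(1)$ whenever
\[
\lambda\le(1-\varepsilon)(\rho\sqrt{en})^{-1},\qquad D\le\lambda^{-2}/C_0,\qquad\rho=o(1).
\]
\item[(ii)] \emph{(Upper bound).} Some polynomial of degree at most $D$ strongly separates $\PP$ and $\QQ$ whenever
\[
\lambda\ge(1+\varepsilon)(\rho\sqrt{en})^{-1},\quad D=\omega(1),\quad n\rho=\omega(1),\quad\rho=o(1),\quad np_0=\omega(1).
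\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The proof of Theorem~\ref{thm:strongPSM}\,(i) used only Proposition~\ref{prop:adv}, so it applies unchanged.

(ii) We have $n\rho\delta=\sqrt{\tau np_0(1-p_0)}$ and $(1-2p_0)_+\le\sqrt{1-p_0}$. The last term of \eqref{eq:xiPDS} is therefore at most $L/\sqrt{\tau np_0}$. Hence $\xi\to0$, and Corollary~\ref{cor:strong} applies.
\end{proof}

\subsection{Weak Testing}
Our last statement is \cite[Theorem~4.8]{SGSW26}, with the constant in the degree bound equal to $1$.

\begin{theorem}[Weak testing: PDS]\label{thm:weakPDS}
Let $\QQ$, $\PP$ and $\lambda$ be as in Theorem~\ref{thm:strongPDS}.
\begin{enumerate}
\item[(i)] \emph{(Lower bound).} We have $\Adv_{\le D}(\PP,\QQ)=1+o(1)$ whenever
\[
\lambda=o\big((\rho\sqrt n)^{-1}\big),\qquad D\le\lambda^{-2},\qquad\rho=o(1).
\]
\item[(ii)] \emph{(Upper bound).} The signed triangle count $f_3$ weakly separates $\PP$ and $\QQ$ whenever
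\[
\lambda=\Omega\big((\rho\sqrt n)^{-1}\big),\qquad n\rho=\Omega(1),\qquad n\rho\delta=\Omega(|1-2p_0|).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Again $q\to0$ in Proposition~\ref{prop:adv}.

(ii) The hypotheses and \eqref{eq:xiPDS} show that $1/\tau$, $\xi$ and $\zeta$ are bounded. Proposition~\ref{prop:var} with $k=3$ gives $R(f_3)=O(1)$.
\end{proof}

\end{document}
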